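# Sequential Facility Location: A Counting Proof of the Greedy Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of (Elhamifar, 2019). The theorem states that if the transition scores into each state are within a factor $1\pm\varepsilon$ of a common value, then the sequential facility location function is $\varepsilon$-approximately submodular, and greedy selection of $k$ representatives has approximation ratio $1-1/e-O(\varepsilon k)$. The existing proof obtains the ratio from a general theorem on approximately submodular functions. We replace this step by one count, in which each optimal representative is pasted into the current assignment sequence and the scores of the $k$ resulting sequences are added. The count makes no use of submodularity. It also gives the stronger ratio $(1-1/e)\frac{1-\varepsilon}{1+3\varepsilon}$ for the same algorithm under the same assumptions.

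## 1. Introduction

Facility location is a standard criterion for summarizing data by a few representatives. Every data point is served by its most similar representative, and the total similarity is to be maximized. Choosing representatives greedily attains a $1-1/e$ fraction of the optimum (Cornuéjols et al., 1977), as it does for every nonnegative monotone submodular function (Nemhauser et al., 1978).

**Sequential Facility Location:** For ordered data, (Elhamifar & De-Paolis-Kaluza, 2017) added a Markov score that couples the representatives of consecutive points. The work in (Elhamifar, 2019) introduced the cardinality-constrained version and observed that the coupling destroys submodularity. Its Theorem 1 places the utility $f$ within a factor $1\pm\varepsilon$ of an ordinary facility location function $g$. The greedy ratio $1-1/e-O(\varepsilon k)$ is then imported from (Horel & Singer, 2016). This is the only earlier proof that we know of.

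Other general results do not give a shortcut. Bounds based on the submodularity ratio (Das & Kempe, 2011) or on approximately diminishing returns (Zheng et al., 2021) require properties that $f$ can lack, see Example 1. Running the greedy method on $g$ gives the ratio $\frac{1-\varepsilon}{1+\varepsilon}(1-1/e)$ (Zheng et al., 2021, Theorem 6.1), but the theorem concerns the greedy method run on $f$ itself.

**Paper Contributions:** We prove both assertions of the theorem without invoking any outside result. For approximate submodularity, which is the easy assertion, we keep the function $g$ of (Elhamifar, 2019). Our contribution is the proof of the greedy guarantee, which works directly with assignment sequences. At each time, one of the $k$ pasted sequences uses the optimal representative, and at most one other has its score disturbed. This observation shortens the argument and removes the factor $k$ from the error.

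The pasting operation is the *expansion move* of (Boykov et al., 2001), who sum over the labels of an optimal solution in the same way to bound local minima of pairwise energies. An extension to label costs appears in (Delong et al., 2012). We apply their device to a greedy iteration, and finish with the classical contraction argument of (Nemhauser et al., 1978).

## 2. Background Review

In this section, we recall the utility function and the algorithm to be analyzed.

### 2.1. Sequential Facility Location

Let $\mathcal V=\{1,\dots,M\}$ index the source items, and let $t=1,\dots,T$ index the target sequence. We are given similarities $s_{i,t}$, initial scores $q^0_i$, transition scores $q_{j,i}$ from $j$ to $i$, and a weight $\beta$. All of these are nonnegative. This is the convention of (Elhamifar, 2019), where log probabilities are shifted by a constant, and it is also used in the proof given there.

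An assignment sequence $\boldsymbol r=(r_1,\dots,r_T)\in\mathcal V^T$ earns at time $t$ the score

$$
w_t(\boldsymbol r)\triangleq
\begin{cases}
s_{r_1,1}+\beta q^0_{r_1}, & t=1,\\
s_{r_t,t}+\beta q_{r_{t-1},r_t}, & t\ge 2.
\end{cases}
\tag{1}
$$

The sequential facility location function is

$$
f(\mathcal S)\triangleq\max_{\boldsymbol r\in\mathcal S^T}\ \sum_{t=1}^T w_t(\boldsymbol r),\qquad f(\varnothing)\triangleq0. \tag{2}
$$

It is monotone, since the scores are nonnegative and a larger set admits more sequences. For a budget $1\le k\le M$, we write $f^*\triangleq\max_{|\mathcal S|\le k}f(\mathcal S)$.

### 2.2. Greedy Maximization

**Definition 1** *A set function $g$ is submodular if, for each $i$, the marginal gain $g(\mathcal S\cup\{i\})-g(\mathcal S)$ does not increase as $\mathcal S\subseteq\mathcal V\setminus\{i\}$ grows.*

**Definition 2** (Horel & Singer, 2016) *A set function $f$ is $\varepsilon$-approximately submodular if some submodular $g$ satisfies $(1-\varepsilon)g\le f\le(1+\varepsilon)g$ on all subsets of $\mathcal V$.*

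The *greedy algorithm* starts from $\Lambda=\varnothing$. In each of $k$ iterations, it adds an item $i\notin\Lambda$ that maximizes $f(\Lambda\cup\{i\})$, with ties broken arbitrarily.

## 3. Theoretical Analysis

In this section, we state and prove the theorem. We first illustrate why the usual greedy analysis does not apply, however small $\varepsilon>0$ is.

**Example 1** *Take $M=3$, $T=2$, $\beta=1$, $s=0$ and $q^0=0$. Let $q_{1,2}=1+\varepsilon$, and let all other transition scores be $1$. Then $f(\mathcal S)=1+\varepsilon$ if $\{1,2\}\subseteq\mathcal S$, and $f(\mathcal S)=1$ for every other nonempty $\mathcal S$. Items $1$ and $2$ each add nothing to $\{3\}$, yet together they add $\varepsilon$. Hence, no multiple of the sum of individual gains bounds the joint gain.*

**Theorem 1** *Let $\varepsilon\in[0,1)$, and suppose that $q_{j,i}=\bar q_i\,\psi_{j,i}$ with $\psi_{j,i}\in[1-\varepsilon,1+\varepsilon]$ for all $i,j\in\mathcal V$. Then, for every $\beta\ge0$:*

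*(a) The function $f$ is $\varepsilon$-approximately submodular.*

*(b) The output $\Lambda_k$ of the greedy algorithm satisfies*

$$
f(\Lambda_k)\ \ge\ \frac{1-\varepsilon}{1+3\varepsilon}\Big(1-\big(1-\tfrac1k\big)^k\Big)f^*\ \ge\ \Big(1-\frac1e-3\varepsilon\Big)f^*. \tag{3}
$$

Since $\varepsilon\le\varepsilon k$, this contains Theorem 1 of (Elhamifar, 2019).

*Proof.* Put $a_1(i)\triangleq s_{i,1}+\beta q^0_i$ and $a_t(i)\triangleq s_{i,t}+\beta\bar q_i$ for $t\ge2$. All summands are nonnegative, so every sequence $\boldsymbol r$ satisfies

$$
(1-\varepsilon)\,a_t(r_t)\le w_t(\boldsymbol r)\le(1+\varepsilon)\,a_t(r_t). \tag{4}
$$

**(a)** Summing (4) over $t$ and maximizing over $\boldsymbol r\in\mathcal S^T$ gives $(1-\varepsilon)g\le f\le(1+\varepsilon)g$, where $g(\mathcal S)\triangleq\sum_t\max_{j\in\mathcal S}a_t(j)$ and an empty maximum is $0$. The marginal gain of $i$ for $g$ is $\sum_t\max\{0,\ a_t(i)-\max_{j\in\mathcal S}a_t(j)\}$, which does not increase as $\mathcal S$ grows.

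**(b)** Let $\rho\triangleq\frac{1-\varepsilon}{1+\varepsilon}$. By (4), if two sequences agree at time $t$, each earns at least $\rho$ times the score of the other at that time.

Choose a set $\mathcal O$ of size $k$ and a sequence $\boldsymbol o\in\mathcal O^T$ of total score $f^*$. Consider a greedy iteration from $\Lambda$ to $\Lambda'$. Let $\boldsymbol r$ attain $f(\Lambda)$, and write $c_t\triangleq w_t(\boldsymbol r)$. For each $i\in\mathcal O$, paste $i$ into $\boldsymbol r$ wherever $\boldsymbol o$ uses it:

$$
r^i_t\triangleq\begin{cases} i, & \text{if } o_t=i,\\ r_t, & \text{otherwise.}\end{cases}
$$

When $\Lambda=\varnothing$, take instead $\boldsymbol r^i\triangleq(i,\dots,i)$ and $c_t\triangleq0$. In both cases $\sum_tc_t=f(\Lambda)$, and the total score of $\boldsymbol r^i$ is at most $f(\Lambda\cup\{i\})\le f(\Lambda')$, by the greedy choice and monotonicity.

At each time $t$, we have

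$$
w_t(\boldsymbol r^i)\ \ge\
\begin{cases}
\rho\,w_t(\boldsymbol o), & \text{if } i=o_t,\\
\rho\,c_t, & \text{if } t\ge2 \text{ and } i=o_{t-1}\ne o_t,\\
c_t, & \text{otherwise.}
\end{cases}
\tag{5}
$$

Indeed, $\boldsymbol r^i$ agrees at time $t$ with $\boldsymbol o$ in the first case, and with $\boldsymbol r$ in the second. In the third case, no entry on which $w_t$ depends has changed. When $\Lambda=\varnothing$, the last two cases only say that $w_t\ge0$.

Exactly one $i\in\mathcal O$ falls in the first case, and at most one in the second. Summing (5) over $i$ and $t$ therefore gives

$$
k f(\Lambda')\ \ge\ \rho f^*+(k-1)f(\Lambda)-(1-\rho)f(\Lambda). \tag{6}
$$

With $\gamma\triangleq\frac{\rho}{2-\rho}=\frac{1-\varepsilon}{1+3\varepsilon}$, this reads $k\big(f(\Lambda')-f(\Lambda)\big)\ge(2-\rho)\big(\gamma f^*-f(\Lambda)\big)$. The left side is nonnegative, so we may drop the factor $2-\rho\ge1$ and obtain

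$$
\gamma f^*-f(\Lambda')\ \le\ \big(1-\tfrac1k\big)\big(\gamma f^*-f(\Lambda)\big). \tag{7}
$$

Applying (7) $k$ times, starting from $f(\varnothing)=0$, proves the first inequality in (3). The second follows from $(1-1/k)^k\le1/e$, $\gamma\ge1-4\varepsilon$ and $4(1-1/e)<3$. ∎

The guarantee can be read off from the transition scores.

**Corollary 1** *Suppose all transition scores are positive. Let $\ell_i\triangleq\min_jq_{j,i}$, $u_i\triangleq\max_jq_{j,i}$ and $\rho\triangleq\min_i\ell_i/u_i$. Then, for every budget $k$, the greedy algorithm has approximation ratio at least $\frac{\rho}{2-\rho}(1-1/e)$.*

*Proof.* As in Corollary 2 of (Elhamifar, 2019), choose $\bar q_i=(u_i+\ell_i)/2$. Then $|q_{j,i}/\bar q_i-1|\le\frac{u_i-\ell_i}{u_i+\ell_i}\le\frac{1-\rho}{1+\rho}$, so Theorem 1 applies with $\varepsilon=\frac{1-\rho}{1+\rho}$. ∎

**Remark 1** *The proof also covers Markov models of order $m$. If $w_t$ depends only on $r_{t-m},\dots,r_t$ and satisfies (4) with $a_t\ge0$, the second case of (5) becomes $i\in\{o_{t-m},\dots,o_{t-1}\}\setminus\{o_t\}$. It then occurs for at most $m$ items, so $2-\rho$ is replaced by $1+m(1-\rho)$, and $\gamma$ by $\frac{1-\varepsilon}{1+(2m+1)\varepsilon}$.*

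## 4. Comparison with the Earlier Proof

In this section, we compare our proof of (b) with that of (Elhamifar, 2019), including the part delegated to Theorem 5 of (Horel & Singer, 2016).

**Steps of the Argument.** After the comparison of scores in (4), which both proofs use, the earlier proof has five steps:

1. Construct $g$, bound $f$ by it, and establish that $g$ is monotone and submodular.
2. Deduce from submodularity that $g(\mathcal O)$ is at most $g(\Lambda)$ plus the sum of the marginal gains of the items of $\mathcal O$.
3. In each iteration, pass from $g$ to $f$ to use the greedy choice, back to $g$, and again to $f$.
4. Solve the resulting recurrence, whose rate $\rho^2(1-1/k)$ depends on $\varepsilon$, to get the ratio
$$
H\triangleq\frac{1-\rho^{2k}(1-1/k)^k}{1+4k\varepsilon/(1-\varepsilon)^2}. \tag{8}
$$
5. Estimate (8) to reach $1-1/e-O(\varepsilon k)$.

Our proof replaces the first three steps by summing (5), and uses neither $g$ nor part (a). The last two steps reduce to the classical contraction (7), whose rate does not involve $\varepsilon$.

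**Approximation Ratio.** Writing (8) as a geometric sum gives

$$
H=\frac{\rho^2}{k}\sum_{j=0}^{k-1}\rho^{2j}\big(1-\tfrac1k\big)^j\ \le\ \rho^2\Big(1-\big(1-\tfrac1k\big)^k\Big).
$$

Since $\rho(2-\rho)\le1$, we have $\rho^2\le\gamma$. Thus, the first bound in (3) is at least $Hf^*$ for all $k$ and $\varepsilon$. For fixed $\varepsilon>0$, the ratio $H$ tends to zero as $k$ grows, whereas ours stays above $\gamma(1-1/e)$. For instance, at $k=15$ and $\varepsilon=0.1$, the two ratios are about $0.12$ and $0.45$.

**Effect of $k$.** Approximate submodularity alone cannot give a constant greedy ratio for fixed $\varepsilon>0$ (Horel & Singer, 2016, Proposition 6). It allows each of the $k$ candidate sets $\Lambda\cup\{i\}$ to lose a fraction of order $\varepsilon$ of its entire value. In (5), only two candidates can incur such a loss at any one time, so the total loss does not grow with $k$.

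## 5. Conclusions

We proved the greedy guarantee for sequential facility location by pasting each optimal representative into the current sequence and adding up the scores. The argument needs no theory of submodular or approximately submodular maximization, and it improves the error term from $O(\varepsilon k)$ to $3\varepsilon$. We have not determined whether the factor $\frac{1-\varepsilon}{1+3\varepsilon}$ has the best possible first-order dependence on $\varepsilon$.

## References

Boykov, Y., Veksler, O., and Zabih, R. Fast approximate energy minimization via graph cuts. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 23(11):1222–1239, 2001.

Cornuéjols, G., Fisher, M. L., and Nemhauser, G. L. Location of bank accounts to optimize float: An analytic study of exact and approximate algorithms. *Management Science*, 23(8), 1977.

Das, A. and Kempe, D. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *International Conference on Machine Learning*, 2011.

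Delong, A., Osokin, A., Isack, H. N., and Boykov, Y. Fast approximate energy minimization with label costs. *International Journal of Computer Vision*, 96(1), 2012.

Elhamifar, E. Sequential facility location: Approximate submodularity and greedy algorithm. In *International Conference on Machine Learning*, PMLR 97:1784–1793, 2019.

Elhamifar, E. and De-Paolis-Kaluza, M. C. Subset selection and summarization in sequential data. In *Neural Information Processing Systems*, 2017.

Horel, T. and Singer, Y. Maximization of approximately submodular functions. In *Neural Information Processing Systems*, 2016. arXiv:2411.10949.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14:265–294, 1978.

Zheng, L., Chan, H., Loukides, G., and Li, M. Maximizing approximately $k$-submodular functions. arXiv:2101.07157, 2021.
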